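\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\title{Shills Who Never Win Do Not Change Expected Payoffs\\ in Dutch Auctions with Poisson Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A seller who knows which bidders are real can signal this through shills, and Marsh has shown that such signals can give a shill-proof auction a second equilibrium. We study all signals of this kind in Dutch auctions. Identical units are sold in turn by a continuous descending clock, and any game of messages, disclosures, and binding bids may precede each sale. Real bidders are risk neutral, have unit demand, and are Poisson in number. Their private values are i.i.d., unknown to the seller, and sometimes below the reserve. We prove that every equilibrium in which shills never win, and bidders who can meet the reserve do not abstain, has the allocation and expected payoffs of the Vickrey auction with that reserve. With $N$ bidder positions, one unit, and only nonbinding signals, welfare is at least $N/(N+1)$ of its Vickrey level and revenue is within a factor $1\pm O(N^{-1/2})$. Two examples show that the exact result can fail if the seller may win or if the positions are finite in number.
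\end{abstract}

\section*{Overview}
Komo, Kominers, and Roughgarden (KKR) single out the Dutch auction for its resistance to shill bidding \cite{KKR}. Their definitions concern one equilibrium at a time. Marsh \cite{Marsh} shows that this distinction matters. In his three-position auction, an early shill bid tells a real bidder something about which other positions are real, and the change in beliefs makes that bid profitable. His auction is neither efficient nor optimal. But a Dutch auction offers the same opening once its participants can post messages, register interest, or place early bids. Can the seller then move it to a different equilibrium?

We give an answer for all such channels together. A \emph{last-call auction} sells $k$ identical units in turn. Each sale consists of an arbitrary open stage followed by a continuous Dutch clock with reserve $r$. Bidders are risk neutral, have unit demand, and have i.i.d.\ private values $v\sim F$. The seller knows who is real but does not know the values. In a \emph{no-purchase equilibrium}, she and her shills may say and bid anything, but they never win. A \emph{talk equilibrium} is the special case with one unit, no binding bids in the open stage, and no shill bids on the clock. Strategies may be mixed and asymmetric. Throughout, a real bidder who can meet the reserve does not abstain. Section~\ref{sec:model} gives the full definitions.

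Write $W$ and $\Rev$ for expected welfare and revenue. Write $W^*$ and $\Rev^*$ for their levels in the $k$-unit Vickrey auction with reserve $r$ among the real bidders. Our main result is for a Poisson number of real bidders, the limit of KKR's model when identities are plentiful.

\begin{theorem}\label{thm:poisson}
Let the population be Poisson.
\begin{itemize}
\item[(a)] Suppose $\PP(v<r)>0$. In every no-purchase equilibrium of every last-call auction, the units almost surely go to the highest-valued real bidders among those with $v\ge r$. Expected revenue is $\Rev^*$, and $F$-almost every value receives its Vickrey expected utility.
\item[(b)] The same conclusions hold in every talk equilibrium, whether or not $\PP(v<r)>0$. Moreover, a real bidder's posterior over the highest rival bid is almost surely the one it would hold in the plain Dutch equilibrium of Section~\ref{sec:strategies}. If $F$ has no atoms above $r$, each real bidder with $v>r$ almost surely makes exactly its plain Dutch bid.
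\end{itemize}
\end{theorem}

In KKR's finite population the conclusions hold approximately. The bounds do not require many real bidders.

\begin{theorem}\label{thm:finite}
Let there be $N$ positions, each independently real with probability $p$.
\begin{itemize}
\item[(a)] Suppose $\PP(v<r)>0$. Every no-purchase equilibrium of every last-call auction has $W\ge(1-p)W^*$. As $N\to\infty$ with $Np,k,F,r$ fixed, revenue tends to the Poisson Vickrey revenue, uniformly over these auctions and equilibria.
\item[(b)] For all $p,F,r$, every talk equilibrium satisfies
\[
W\ge\frac{N}{N+1}\,W^*
\qquad\text{and, if $N\ge3$,}\qquad
|\Rev-\Rev^*|\le\frac{\sqrt{8N}+4}{N-2}\,\Rev^*.
\]
\end{itemize}
\end{theorem}

The source of this rigidity is the seller's ability to shill. She can always pretend that one more losing bidder is present. A real bidder can make the same pretence and then stop the clock. Both deviations face the same distribution of rival prices. High prices reward the seller's deviation and low prices reward the bidder's. With suitable bids, the two rewards add up to at least the whole surplus of the Poisson market, so no surplus can be wasted in equilibrium.

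Coexistence returns when either main hypothesis of Theorem~\ref{thm:poisson} is dropped.

\begin{proposition}\label{prop:buy}
Let the population be Poisson, let $k=1$, and let $F$ be atomless with $0<F(r)<1$. Some last-call auction has the following two perfect Bayesian equilibria. In $E_0$ the seller never bids, and revenue is $\Rev^*$. In $E_1$ she sometimes wins, and revenue equals that of posting the price $r$. The ratio of the second revenue to the first can be arbitrarily small, even when $E_0$ is revenue optimal.
\end{proposition}

\begin{proposition}\label{prop:two}
With two positions, $p=0.974$, $r=0$, and all real values equal to $1$, some last-call auction has two talk equilibria with revenues $\Rev^*=0.948676$ and $0.936988$.
\end{proposition}

\section{The auction}\label{sec:model}
Each real bidder wants one unit and has utility $vx-t$, where $x\in\{0,1\}$ is its allocation and $t$ its payment. Values are private, independent of membership, and i.i.d.\ from a distribution $F$ on $[0,\infty)$ with finite mean. Atoms are allowed and regularity is not assumed. The reserve $r\ge0$ satisfies $\PP(v>r)>0$. The set $R$ of real positions is drawn in one of two ways.
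\begin{itemize}
\item In the \emph{finite population}, each position in $\{1,\dots,N\}$ is independently real with probability $p\in(0,1)$. Put $\lambda=Np$.
\item In the \emph{Poisson population}, positions are points of $[0,1]$, and $R$ is a Poisson process of intensity $\lambda>0$.
\end{itemize}
In both cases, if $I$ is a uniform position independent of $R$ and $g\ge0$ is measurable, then
\begin{equation}\label{eq:mecke}
\E\sum_{i\in R}g(i,R\setminus\{i\})=\lambda\,\E\, g(I,R\setminus\{I\}).
\end{equation}
For the Poisson population this is the Mecke equation \cite[Theorem~4.1]{LP}. Accordingly, a real bidder at $i$ initially believes that its real rivals are distributed as $R\setminus\{i\}$.

Real positions are always active. The seller observes $R$, activates finitely many other positions as shills, and controls them. In the finite population the rules may instead make every position active, as in KKR. The seller may also act in her own name. She and her shills form the \emph{seller's side}, which maximizes payments from real bidders.

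There are $k$ rounds, numbered $k,k-1,\dots,1$ by the number of units left. Each has two stages.
\begin{itemize}
\item The \emph{open stage} is any game of finite length among the seller and the active positions, with no payments or allocations. It may include public and private messages, chance moves, mediators, and displays of which positions are active. It may record binding bids of at least $r$ for this round, but each participant can avoid making one.
\item At the \emph{last call}, each participant simultaneously names a price. This must be at least $r$ and at least its own binding bid. A participant with no binding bid may abstain. The highest price wins, with ties broken by a priority order drawn beforehand. The winner pays its price and leaves. If all abstain, the unit is withdrawn. As on a Dutch clock, losing prices remain unseen and have no later effect.
\end{itemize}
The rules cannot distinguish a real position from an active shill. Rules and strategies are measurable. For a real bidder with $v\ge r$, naming $r$ is always at least as good as abstaining. We consider only profiles in which such a bidder never abstains at a last call.

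\paragraph{Equilibrium.}
A profile is a \emph{no-purchase equilibrium} if
\begin{itemize}
\item[(i)] no real bidder, at any position and value, gains by deviating;
\item[(ii)] the seller's side wins with probability zero; and
\item[(iii)] the seller cannot gain from another strategy under which her side wins with probability zero.
\end{itemize}
This covers every Nash or perfect Bayesian equilibrium in which her side happens never to win. It also covers markets where winners are checked and self-purchase is forbidden. No condition is placed on beliefs off the path.

A \emph{talk equilibrium} is a no-purchase equilibrium of an auction with $k=1$ and no binding bids, in which the seller's side always abstains at the last call. Abstention is weakly dominant for her here, since a shill price can only displace a real payment.

\paragraph{Accounting.}
Fix a no-purchase equilibrium. A real bidder can secure zero, so one with $v<r$ almost surely does not win. If $n_r$ real bidders have $v\ge r$, exactly $\min(k,n_r)$ units are therefore sold. Let $L=r\,\E\min(k,n_r)$. Let $\widetilde X$ be the sum over sales of the price minus $r$, and let $X=\E\widetilde X$. Let $U(v)$ be the expected utility of a real bidder with value $v$, averaged over positions. Let $\nu_0$ be the restriction of the measure $\lambda F$ to $(r,\infty)$. By \eqref{eq:mecke}, total bidder surplus is $S=\int U\,d\nu_0$. Thus
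\[
\Rev=L+X,\qquad W=L+S+X.
\]
The Vickrey auction has the same $L$. Since $S+X$ is the expected sum of $v-r$ over winners,
\begin{equation}\label{eq:feasible}
S+X\le\int_r^\infty\E\min\bigl(k,\#\{i\in R:v_i>t\}\bigr)\,dt=W^*-L.
\end{equation}
Equality holds exactly when the highest values win almost surely.

\section{Two strategies}\label{sec:strategies}
\paragraph{Dutch bids.}
The first strategy bids as if the market had a different composition. Call a measure $\nu$ \emph{admissible} if it has a positive bounded density with respect to $\nu_0$. Put
\[
\zeta(t)=\nu((t,\infty)),\qquad M=\zeta(r),\qquad u(z)=\inf\{t\ge r:\zeta(t)\le z\}\quad(z>0).
\]
We write $\zeta_0$ when $\nu=\nu_0$, and call $z$ a \emph{rank}. For $t\ge r$, we have $u(z)>t$ exactly when $z<\zeta(t)$. Hence $u$ is nonincreasing, equals $r$ from $M$ onward, and carries Lebesgue measure on $(0,M)$ to $\nu$.

Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Define
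\[
b_j(z)=\E\,u(z+T_j)=r+\int_r^\infty\PP\bigl(T_j<\zeta(t)-z\bigr)\,dt,
\qquad V_j=b_1+\dots+b_j,
\]
with $b_0=u$ and $V_0=0$. For $j\ge1$, the function $b_j$ is finite, continuous, and strictly decreasing on $[0,M]$, with $b_j(M)=r$. It lies strictly below $u$ on $(0,M)$. Conditioning on $T_1$ gives $b_j(z)=\int_z^\infty e^{z-y}b_{j-1}(y)\,dy$. So $b_j$ is absolutely continuous with $b_j'=b_j-b_{j-1}$, and
\begin{equation}\label{eq:ode}
-V_j'=u-b_j\qquad\text{almost everywhere.}
\end{equation}
Finally, put $h(z)=\E\min(k,\Poi(z))=\sum_{j\le k}\PP(T_j<z)$ and
\begin{equation}\label{eq:phi}
\Phi(\nu)=\int_r^\infty h(\zeta(t))\,dt=V_k(0)-kr.
\end{equation}
In the Poisson population, $\Phi(\nu_0)=W^*-L$. The Vickrey utility of a value $v>r$ there is
\begin{equation}\label{eq:ustar}
U^*(v)=\E(v-\tau)^+=\int_r^v h'(\zeta_0(t))\,dt,
\end{equation}
where $\tau$ is the larger of $r$ and the $k$th highest rival value, with missing values counted as zero. The second equality uses $h'(z)=\PP(\Poi(z)<k)$.

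\paragraph{The plain Dutch equilibrium.}
Take the Poisson population, empty open stages, and $\nu=\nu_0$. A bidder with $v>r$ takes a rank $z$ with $u(z)=v$, drawn uniformly if $v$ is an atom. It names $b_j(z)$ in round $j$. A bidder with $v=r$ names $r$, and everyone else abstains. These are the familiar bids for sequential first-price auctions \cite{MW}, adapted to a Poisson population.

To check equilibrium, note that rival ranks form a unit-rate Poisson process on $(0,M)$. Suppose round $j$ begins after a winner of rank $m$, with $m=0$ in the first round. For $m\le y<M$, the price $b_j(y)$ wins when no remaining rival has rank below $y$. Given that event, the mean of $\tau$ is $b_j(y)$. A price above $b_j(m)$ exceeds the conditional mean of $\tau$. The price $r$ can win only when no rival with value above $r$ remains, and then $\tau=r$. Any strategy therefore earns at most $\E[(v-\tau)\one\{\text{win}\}]\le U^*(v)$, and the prescribed one attains this bound. Losing shills have no effect, so this is a no-purchase equilibrium. It survives the addition of optional messages when silent positions are invisible, because all can stay silent and ignore what they hear.

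\paragraph{The phantom.}
Now fix any no-purchase equilibrium of any last-call auction, in either population. Draw a uniform position $I$ and a fictitious value $w$, independently of each other, of $R$, and of the real values. In the \emph{phantom run}, everyone follows the equilibrium as if the real set were $R\cup\{I\}$ and position $I$ had value $w$. There are two versions.
\begin{itemize}
\item For part (a) of each theorem, $w$ is drawn from $F$ conditioned on $w<r$.
\item For part (b), $w$ is drawn from $F$, and $I$ abstains at the last call.
\end{itemize}
Almost surely, neither $I$ nor the seller's side wins. In the second version they all abstain. The first version is equilibrium play as seen by a real bidder with value below $r$. By \eqref{eq:mecke}, an event of probability zero in equilibrium also has probability zero there.

Let $B_j$ be the sale price in round $j$ of the phantom run, with $B_j=r$ if there is no sale. We likewise count the highest rival bid as $r$ when there is none. Put
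\[
\mu=\E\sum_{j=1}^k(B_j-r).
\]

\section{Verification}
\subsection{Real bidders}
Fix an admissible $\nu$ and prices $c=(c_k,\dots,c_1)$, all at least $r$. Say that rank $z$ \emph{stops} in the first round $j$ in which $b_j(z)>c_j$. Let $G(z,c)=u(z)-b_j(z)$ for that round, and let $G(z,c)=0$ if $z$ never stops. The next inequality holds for every price path.

\begin{lemma}\label{lem:path}
$\displaystyle\int_0^M G(z,c)\,dz+\sum_{j=1}^k(c_j-r)\ge\Phi(\nu)$.
\end{lemma}
\begin{proof}
Let $y_j$ be the least $y\in[0,M]$ with $b_j(y)\le c_j$. Put $m_{k+1}=0$ and $m_j=\max(m_{j+1},y_j)$. The ranks that stop in round $j$ form the interval $[m_{j+1},m_j)$. By \eqref{eq:ode}, they contribute $V_j(m_{j+1})-V_j(m_j)$ to the integral. Also
\[
c_j\ge b_j(m_j)=V_j(m_j)-V_{j-1}(m_j).
\]
Adding over rounds gives
\[
\int_0^M G(z,c)\,dz+\sum_{j=1}^k c_j\ge\sum_{j=1}^k\bigl[V_j(m_{j+1})-V_{j-1}(m_j)\bigr]=V_k(0).
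\]
Now apply \eqref{eq:phi}.
\end{proof}

\begin{lemma}\label{lem:bidders}
For every admissible $\nu$, we have $\int U\,d\nu+\mu\ge\Phi(\nu)$.
\end{lemma}
\begin{proof}
Consider a real bidder at position $I$ with value $u(z)$, where $0<z<M$. It can draw $w$ and behave as in the phantom run, with one change. At the last call of round $j$ it names the larger of $b_j(z)$ and the phantom's price, or simply $b_j(z)$ if the phantom abstains. No other participant knows its true value, so we can couple this play with the phantom run.

Suppose the two runs agree until round $j$. If $b_j(z)<B_j$, the bidder names either the phantom's losing price or a price below $B_j$. The winner and price are unchanged, and the runs continue to agree because losing prices have no effect. If $b_j(z)>B_j$, then $b_j(z)$ exceeds every price named in that round of the phantom run, including the phantom's own. The bidder wins and pays $b_j(z)$.

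Each realization of $B=(B_k,\dots,B_1)$ produces a tie $b_j(z)=B_j$ for at most $k$ ranks. By Fubini's theorem, ties have probability zero for almost every $z$. Condition (i) therefore gives $U(u(z))\ge\E\,G(z,B)$ for almost every $z$. Integrate and use Lemma~\ref{lem:path}.
\end{proof}

\subsection{Shills}
\begin{lemma}\label{lem:seller}
In the Poisson population, $\mu\le X$. In the finite population, $\mu\le X/(1-p)$, and $\mu\le X$ for the second version of the phantom run.
\end{lemma}
\begin{proof}
When $I\notin R$, the seller can produce the phantom run herself. She activates $I$ as a shill, draws $w$, and has $I$ act as the phantom. For the rest of her side she uses her equilibrium strategy for $R\cup\{I\}$, ignoring what $I$ privately sees. Her side almost surely never wins, so condition (iii) applies.

Let $n'$ count the members of $R\setminus\{I\}$ with $v\ge r$. They never abstain, so the phantom run sells at least $\min(k,n')$ units to real bidders. Its revenue is at least
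\[
r\min(k,n')+\sum_{j=1}^k(B_j-r).
\]
When $I\notin R$, equilibrium revenue is $r\min(k,n')+\widetilde X$. In the Poisson population $I\notin R$ almost surely, and so $\mu\le X$.

In the finite population, let $\mu_i$ be the mean of $\sum_j(B_j-r)$ given $I=i$. The seller can fix $i$ and deviate exactly when $i\notin R$. Hence
\[
\mu_i\le\E[\widetilde X\mid i\notin R]\le X/(1-p).
\]
In the second version, $B_1$ given $I=i$ is distributed as the highest rival bid that a real bidder at $i$ faces in equilibrium. The winning price is at least any rival bid, so also $\mu_i\le\E[\widetilde X\mid i\in R]$. The two conditional bounds give $\mu_i\le X$. Average over $i$.
\end{proof}

\subsection{The Poisson population}
The preceding lemmas place an affine function of $\nu$ above $\Phi$. If it touches $\Phi$ at $\nu_0$, it must be the tangent there.

\begin{lemma}\label{lem:tangent}
Let $\widehat U\ge0$ be measurable and let $x$ be a real number. Suppose that $\int\widehat U\,d\nu+x\ge\Phi(\nu)$ for every admissible $\nu$, with equality at $\nu_0$. Then $\widehat U=U^*$ holds $\nu_0$-almost everywhere.
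\end{lemma}
\begin{proof}
Fix a Borel set $A\subseteq(r,\infty)$. For $|\eta|<1$, let $\nu_\eta$ have density $1+\eta\one_A$ with respect to $\nu_0$. The hypothesis gives $\eta\int_A\widehat U\,d\nu_0\ge\Phi(\nu_\eta)-\Phi(\nu_0)$. Since $0\le h'\le1$ and $\zeta_0$ is integrable, we may differentiate \eqref{eq:phi} under the integral. Letting $\eta\to0$ from both sides yields
\[
\int_A\widehat U\,d\nu_0=\int_r^\infty h'(\zeta_0(t))\,\nu_0\bigl(A\cap(t,\infty)\bigr)\,dt=\int_AU^*\,d\nu_0.
\]
The last step is \eqref{eq:ustar} and Fubini's theorem. The set $A$ was arbitrary.
\end{proof}

\paragraph{Allocation and payoffs.}
Lemmas~\ref{lem:bidders} and~\ref{lem:seller} give
\[
\int U\,d\nu+X\ge\Phi(\nu)\qquad\text{for every admissible }\nu.
\]
At $\nu_0$ this is the reverse of \eqref{eq:feasible}. So $S+X=\Phi(\nu_0)$, and the highest values win almost surely. Lemma~\ref{lem:tangent} gives $U=U^*$ almost everywhere above $r$, and lower values earn zero. Welfare and bidder surplus are thus at their Vickrey levels, and so is revenue. This proves Theorem~\ref{thm:poisson}(a) and the first sentence of part (b).

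\paragraph{Beliefs.}
Consider a talk equilibrium and the second version of the phantom run. Let $\cH$ be everything that $I$ knows at the last call, including $w$. Using a regular conditional distribution, put
\[
H(b)=\PP(B_1<b\mid\cH),\qquad U_\cH(v)=\sup_{b>r}\,(v-b)^+H(b),\qquad x_\cH=\E[B_1-r\mid\cH].
\]
The function $H$ is left continuous, so the supremum may be taken over rational $b$. A real bidder with value $v$ can imitate the phantom in the open stage and then name a nearly maximizing price. Hence $U(v)\ge\E\,U_\cH(v)$.

For almost every realization of $\cH$ and every admissible $\nu$, Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:conditional}
\int U_\cH\,d\nu+x_\cH\ \ge\ \int_0^M\bigl(u(z)-b_1(z)\bigr)H(b_1(z))\,dz+x_\cH\ \ge\ \Phi(\nu).
\end{equation}
At $\nu_0$, the left side has mean at most $S+X=\Phi(\nu_0)$. Both inequalities are therefore almost surely equalities at $\nu_0$. Lemma~\ref{lem:tangent} now applies to almost every realization and gives $U_\cH=U^*$ almost everywhere. From here on, let $u$ and $b_1$ refer to $\nu_0$. Equality in the first step of \eqref{eq:conditional} shows that, for almost every $z\in(0,M)$,
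\[
\bigl(u(z)-b_1(z)\bigr)H(b_1(z))=U^*(u(z))=\E\bigl[(u(z)-u(T_1))\one\{T_1>z\}\bigr]=\bigl(u(z)-b_1(z)\bigr)e^{-z}.
\]
So $H(b_1(z))=e^{-z}$, and monotonicity extends this to every $z\in[0,M)$. Given $\cH$, the price $B_1$ thus has the law of $b_1(T_1)$, as in the plain Dutch equilibrium. In this version of the run, $(w,\cH,B_1)$ is distributed as the value, information, and highest rival bid of a real bidder in equilibrium. The claim about posteriors follows.

\paragraph{Bids.}
With this posterior, a bidder with value $v=u(z)>r$ earns $(v-b_1(y))e^{-y}$ from the price $b_1(y)$, for $0\le y<M$. The price $r$ earns at most the limit of this expression at $y=M$. A price above $b_1(0)$ earns less than $b_1(0)$ does. By \eqref{eq:ode}, the expression has derivative $(u(y)-v)e^{-y}$. If $F$ has no atoms above $r$, then $u$ is strictly decreasing on $(0,M)$, and $y=z$ is the unique maximizer. This completes the proof of Theorem~\ref{thm:poisson}.

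\subsection{KKR's population}
Write $\Phi_N=W^*-L$ for the right side of \eqref{eq:feasible}. For $t\ge r$, the number of real values above $t$ is binomial with $N$ trials and success probability $q=\zeta_0(t)/N\le p$.

\paragraph{Any number of units.}
Apply Lemmas~\ref{lem:bidders} and~\ref{lem:seller} with $\nu=\nu_0/(1-p)$. This gives $S+X\ge(1-p)\Phi(\nu)$. Since $1-q\ge e^{-q/(1-p)}$, the binomial count is stochastically below $\Poi(\zeta_0(t)/(1-p))$. Hence $\Phi(\nu)\ge\Phi_N$, and $W\ge(1-p)W^*$.

Next take any sequence of auctions and no-purchase equilibria with $N\to\infty$ and $p=\lambda/N$. By dominated convergence, $\Phi_N\to\Phi(\nu_0)$, and $L$ tends to its Poisson value. The pairs $(S,X)$ are bounded. Each limit point satisfies
\[
S+X\le\Phi(\nu_0),\qquad \theta S+X\ge\Phi(\theta\nu_0)\quad\text{for all }\theta>0.
\]
There is equality at $\theta=1$. Differentiating there, as in Lemma~\ref{lem:tangent}, gives $S=\int U^*d\nu_0$. So every limit point has the Poisson Vickrey revenue. The sequence was arbitrary, which proves Theorem~\ref{thm:finite}(a).

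\paragraph{Welfare in a talk equilibrium.}
Here Lemmas~\ref{lem:bidders} and~\ref{lem:seller} give
\begin{equation}\label{eq:theta}
\theta S+X\ge\Phi(\theta\nu_0)=\int_r^\infty\bigl(1-e^{-\theta\zeta_0(t)}\bigr)\,dt\qquad(\theta>0).
\end{equation}
For $0\le z\le N$, put $\delta(z)=e^{-z}-(1-z/N)^N$. We have $e^z(1-z/N)^N\ge(1-z^2/N^2)^N\ge1-z^2/N$, and therefore
\begin{equation}\label{eq:delta}
0\le\delta(z)\le z^2e^{-z}/N.
\end{equation}
Let $\Delta=\Phi_N-\Phi(\nu_0)=\int_r^\infty\delta(\zeta_0(t))\,dt$. Since $z^2\le e^z-1$, we get $\Delta\le\Phi(\nu_0)/N$. Thus $S+X\ge\Phi(\nu_0)\ge\frac N{N+1}\Phi_N$, and the welfare bound follows.

\paragraph{Revenue in a talk equilibrium.}
Put
\[
\gamma(z)=1-(1+z)e^{-z}=e^{-z}\sum_{\ell\ge2}\frac{z^\ell}{\ell!},\qquad
\Gamma=\int_r^\infty\gamma(\zeta_0(t))\,dt.
\]
By \eqref{eq:delta}, $\Delta\le2\Gamma/N$. Let $\theta=1-\varepsilon$ with $|\varepsilon|<1$. Then
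\[
1-e^{-\theta z}-\theta(1-e^{-z})=\varepsilon\gamma(z)-e^{-z}(e^{\varepsilon z}-1-\varepsilon z)\ge(\varepsilon-\varepsilon^2)\gamma(z).
\]
Combining \eqref{eq:theta} with $S+X\le\Phi(\nu_0)+\Delta$ now gives
\[
\varepsilon X\ge\Phi(\theta\nu_0)-\theta\Phi(\nu_0)-\theta\Delta\ge\Bigl(\varepsilon-\varepsilon^2-\frac{2(1-\varepsilon)}N\Bigr)\Gamma.
\]
For $N\ge3$, the two choices $\varepsilon=\pm\sqrt{2/N}$ yield
\begin{equation}\label{eq:X}
\bigl|X-(1+2/N)\Gamma\bigr|\le\sqrt{8/N}\;\Gamma.
\end{equation}
The Vickrey quantity $X^*=\Rev^*-L$ is the integral over $t>r$ of the probability that at least two real values exceed $t$. At $z=\zeta_0(t)$, this probability minus $\gamma(z)$ equals
\[
\delta(z)+z\bigl(e^{-z}-(1-z/N)^{N-1}\bigr).
\]
This is at most $(1+z)\delta(z)\le6\gamma(z)/N$. It is at least
\[
-ze^{-z}(e^{z/N}-1)=-e^{-z}\sum_{\ell\ge2}\frac{\ell}{N^{\ell-1}}\,\frac{z^\ell}{\ell!}\ge-\frac{2\gamma(z)}N.
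\]
Hence $(1-2/N)\Gamma\le X^*\le(1+6/N)\Gamma$. With \eqref{eq:X},
\[
|\Rev-\Rev^*|=|X-X^*|\le\Bigl(\sqrt{8/N}+\frac4N\Bigr)\Gamma\le\frac{\sqrt{8N}+4}{N-2}\,X^*.
\]
Since $X^*\le\Rev^*$, Theorem~\ref{thm:finite} is proved.

\section{Two examples of coexistence}
\subsection{A seller who may win}
We prove Proposition~\ref{prop:buy}. Posting the price $r$ to $n$ real bidders earns $P_n=r(1-F(r)^n)$. Consider the Vickrey revenue with $m\ge1$ bidders and reserve $\rho$. It is continuous in $\rho$, is at least $P_m$ at $\rho=r$, and tends to zero as $\rho\to\infty$. Choose $\rho_m\ge r$ at which it equals $P_m$.

Let $Y$ be the largest of $m-1$ values, with $Y=0$ if $m=1$. Put $\beta_m(v)=\E[\max(\rho_m,Y)\mid Y\le v]$ for $v\ge\rho_m$, and $\beta_m(v)=0$ otherwise. This is the symmetric first-price bid with $m$ bidders and reserve $\rho_m$. If $n$ real bidders use it, revenue is $\Pi(n,m)=\int\beta_m\,d(F^n)$. Revenue equivalence gives $\Pi(m,m)=P_m$.

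The function $D(v)=\beta_m(v)-r\one\{v\ge r\}$ is nonpositive below $\rho_m$ and nonnegative from there on. For $1\le n\le m$, the weight $F(v)^{n-m}$ is nonincreasing. Consequently,
\begin{equation}\label{eq:cross}
\Pi(n,m)-P_n=\frac nm\int D\,F^{n-m}\,d(F^m)\le\frac nm\,F(\rho_m)^{n-m}\int D\,d(F^m)=0.
\end{equation}

The open stage has a single move. If $m\ge1$ positions are active, the seller may \emph{open}. This displays $m$ publicly and commits her to the bid $\rho_m$, which loses ties. If she does not open, nothing is displayed. The two equilibria are as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
&$E_0$&$E_1$\\
\midrule
Seller&Never opens&Opens if $R\ne\varnothing$\\
Belief after no opening&The prior&No other real bidder\\
Bid of $v\ge r$ after no opening&Plain Dutch bid&$r$\\
Belief after display $m$&No other real bidder&Exactly $m$ real bidders\\
Bid of $v\ge\rho_m$ after display $m$&$\rho_m$&$\beta_m(v)$\\
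\bottomrule
\end{tabular}
\end{center}
In both, the seller activates no extra positions, and her side bids only what it is committed to. After an opening, values in $[r,\rho_m)$ name $r$ and lose. Values below $r$ always abstain. Beliefs follow Bayes' rule on the path, and each bid is a best response to the stated belief.

Further bids by the seller's side at the last call cannot raise revenue. With $n\ge1$ real bidders, she can display any $m\ge n$. In $E_0$, opening earns $\rho_m(1-F(\rho_m)^n)\le\Pi(n,m)\le P_n$, while not opening earns at least $P_n$. In $E_1$, opening with $m=n$ earns $P_n$. Not opening earns the same, and by \eqref{eq:cross} a larger display earns no more. Both assessments are equilibria, with the asserted revenues.

Finally, let $F$ be exponential with mean $1$, and let $r=1$ be its monopoly price. Then $E_0$ is revenue optimal \cite{Myerson81,MM}. Its revenue is at least $\int_1^\infty\gamma(\lambda e^{-t})\,dt$, which tends to infinity with $\lambda$. Revenue in $E_1$ stays below $1$.

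\subsection{Two positions}
We prove Proposition~\ref{prop:two}. In the open stage, the seller privately reports $\{1\}$, $\{2\}$, or $\{1,2\}$ to a mediator. Each position then privately receives a signal in $\{1,2,3\}$, drawn using the following weights.
\begin{center}
\begin{tabular}{@{}crrrrc@{}}
\toprule
Own signal&Alone&Rival has $1$&Rival has $2$&Rival has $3$&Interval\\
\midrule
$1$&$24$&$576$&$144$&$24$&$[8,32]$\\
$2$&$0$&$144$&$36$&$12$&$[2,8]$\\
$3$&$2$&$24$&$12$&$2$&$[1,2]$\\
\bottomrule
\end{tabular}
\end{center}
After the report $\{1,2\}$, the pair of signals is drawn from the symmetric $3\times3$ block, whose total is $974$. After the report $\{i\}$, the signal of $i$ is drawn from the first column of weights, whose total is $26$. The other position then receives signal $3$. Write each price below $1$ as $1-1/x$ with $x\ge1$, and call $1/x$ its \emph{discount}.

In the first equilibrium, bidders ignore signals and draw $x$ uniformly from $[1,1/(1-p)]$. The seller always reports $\{1,2\}$. A choice $x$ in this range wins with probability $(1-p)x$ and earns $1-p$, and larger choices earn less. Revenue is $p^2=0.948676=\Rev^*$.

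In the second equilibrium, the seller reports any nonempty $R$ truthfully. A real bidder draws $x$ uniformly from the interval for its signal. Given that it is real, the weights in the table are probabilities in thousandths. The weight of receiving a signal and then winning with $x$ is shown below.
\begin{center}
\begin{tabular}{@{}cccc@{}}
\toprule
Own signal&$x\in[1,2]$&$x\in[2,8]$&$x\in[8,32]$\\
\midrule
$1$&$24x$&$24x$&$24x$\\
$2$&$12(x-1)$&$6x$&$6x$\\
$3$&$2x$&$2x$&$x+8$\\
\bottomrule
\end{tabular}
\end{center}
Dividing by $x$ shows that every prescribed choice is optimal, since prices above $31/32$ win no more often. A real bidder earns $(24+6+2)/1000=0.032$.

The seller minimizes the winner's mean discount. The three signals induce mean discounts $(\ln2)/12$, $(\ln2)/3$, and $\ln2$. With one real bidder, truth gives $\frac4{26}\ln2$. Reporting both positions gives the larger amount $\frac{164}{974}\ln2$, and reporting the wrong position gives $\ln2$. With two real bidders, let $d$ be the mean discount under truth. Splitting a bidder's payoff by whether it is alone gives $32=4\ln2+487d$, so $d<0.061$. A singleton report gives at least
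\[
\frac{24}{26}\cdot\frac{\ln2}{12}+\frac2{26}\cdot\frac12>0.09.
\]
Truth is therefore strictly optimal whenever $R\ne\varnothing$. Welfare is the same in both equilibria, so revenue in the second is $p^2-2p(0.032-0.026)=0.936988$.

\section{Revenue and interpretation}
For a regular $F$ with a density, the Vickrey auction with the monopoly reserve is revenue optimal \cite{Myerson81,MM}. In the Poisson population, Theorem~\ref{thm:poisson} then makes every equilibrium that it covers optimal. If instead $r$ lies below every positive value, those equilibria are efficient. In neither case does the designer have to select among them. Marsh's example lies outside the theorem on two counts. It has no last call, and its first shill sometimes wins in the equilibrium that is not shill-proof.

The theorem also limits what a platform can disclose. Consider a talk equilibrium in the Poisson population with $F$ atomless. Suppose that, given the number $n$ of a bidder's real rivals, its information $\cH$ is independent of their values. Theorem~\ref{thm:poisson}(b) gives $\E[(1-z/\lambda)^n\mid\cH]=e^{-z}$ on an interval of $z$. So $n$ is still Poisson with mean $\lambda$ given $\cH$. No display of participation, however noisy or private, is informative in such an equilibrium.

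The proof has a quantitative form as well. In the Poisson population, replace condition (iii) by the assumption that the deviation in Lemma~\ref{lem:seller} raises expected revenue by at most $\kappa$. Then $\mu\le X+\kappa$, and Lemma~\ref{lem:bidders} gives $W\ge W^*-\kappa$. The seller's gain from simulating one more bidder is therefore at least the welfare lost in the market.

The results have limits. They use continuous prices, whereas KKR's Dutch auction runs on a grid. They use identically distributed values that the seller does not observe. They do not assert existence for every open stage. For $k\ge2$, ruling out self-purchase is a real restriction. In the plain Dutch equilibrium, a seller facing one real bidder would gain by buying the first unit, because $b_{k-1}>b_k$ on $(0,M)$.

The closest work after \cite{KKR,Marsh} is that of Zeng \cite{Zeng}. He shows that revealing the number of bidders exposes optimal auctions to shills, and characterizes the first-price auction that conceals it. He works with symmetric equilibria of anonymous games, while our question is which other equilibria can arise. Banchio, Skrzypacz, and Yang \cite{BSY} study credibility when the seller's private information is her cost. Uncertain participation goes back to McAfee and McMillan \cite{MM}, and Poisson games to Myerson \cite{Myerson98}. Without an informed seller, Chawla and Hartline \cite{CH} prove uniqueness for symmetric first-price auctions, and Lopomo, Marx, and Sun \cite{LMS} limit what communication among bidders can achieve.

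The proofs and examples build on earlier ideas. Lemma~\ref{lem:path} is a smoothness inequality in the sense of Syrgkanis and Tardos \cite{ST13}. For one unit, one value, $r=0$, and $\lambda=1$, the bid $b_1$ is their randomized deviation. They also use a deviation that imitates a fictitious type to obtain constant-factor bounds for sequential auctions \cite{ST12}. Ahunbay and Bichler \cite{AB} use dual certificates to prove uniqueness results for coarse correlated equilibria of static auctions. Lemma~\ref{lem:tangent} is the marginal product argument familiar from the cores of large markets \cite{AS}. Proposition~\ref{prop:buy} uses a reserve as a signal of the number of bidders, as in Tsuchihashi \cite{Tsuchihashi}. Proposition~\ref{prop:two} uses private signals about competition to soften bidding, as in Bergemann, Brooks, and Morris \cite{BBM}, and makes the seller willing to supply them. What is added here is the pairing of the bidder's deviation with the seller's phantom, which turns a smoothness bound into an exact determination of payoffs.

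\end{document}
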